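# Optimal acceleration of discrete-time opinion dynamics on signed networks by a common time delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Communication delays are generally expected to slow down discrete-time opinion formation, and Yao and Li confirmed this for random signed networks without self-loops. We determine how far their conclusion extends to arbitrary fixed signed networks of $n$ agents, where neighbors' opinions arrive with a common delay $\tau$ and self-loops are not delayed. Speed is measured by the relaxation time $T_\tau$, the larger of $\tau+1$ and the inverse convergence rate. If opinions converge to zero and all agents have the same self-confidence, delay never helps. With two levels of self-confidence, it can help greatly: for every $\tau\ge1$ and all large $n$, we construct a directed network with a single mistrust edge on which the delay shortens the relaxation time by a factor of order $n^2$. We prove that no network does better. Networks with trust alone can gain a factor of order $n^2/\log^2n$. Conversely, when opinions converge to zero, the delay lengthens the relaxation time by a factor $O(n^2(\tau+1)^3)$, and this order is attained for large $n$ and $2\le\tau+1\le n/20$.

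## I. Introduction

Opinion dynamics asks how repeated local exchanges of views produce a collective outcome, and how long this takes. In the DeGroot model [1], each agent averages the opinions of those it trusts. The Altafini model [2,3] adds negative weights to represent mistrust. In both models, an agent knows its own opinion at once, whereas the opinions of others may arrive late.

Yao and Li [4] studied the discrete-time Altafini model with a common transmission delay $\tau$. Their Theorem 1 shows that one self-loop in each closed strongly connected component ensures convergence for every delay. Their Theorem 3 shows that the convergence rate $R_\tau$ decreases with $\tau$ on random networks without self-loops, where $R_\tau=R_0/(\tau+1)$. These two results concern disjoint classes of networks. When self-loops are unequal, the delayed system generally does not split into scalar modes, and the effect of delay on the rate is left open.

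Other work suggests answers in both directions. For unsigned consensus, Angeli and Bliman [5] expected their decay estimates to worsen monotonically with the delays. Tsianos and Rabbat [6] bounded the effect of fixed delays through a reversibilization of the augmented Markov chain. Acceleration is known when the whole Laplacian feedback is delayed, including the agent's own state. In that setting, Moradian and Kia [7] showed that a common delay gains at most a factor $e$ in continuous time, and Esteki, Moradian and Kia [8] found accelerating delays in discrete time on undirected graphs. We know of no earlier sharp comparison between the delayed and delay-free rates on general directed or signed networks.

This leads to three problems:

(I) For which self-confidence profiles does delay always slow convergence?

(II) With the weights held fixed, by how much can a common delay accelerate or decelerate convergence?

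(III) Is mistrust needed for a large acceleration?

With $T_\tau=\max\{\tau+1,1/R_\tau\}$, our contributions are the following.

- If all self-loops have the same weight and opinions converge to zero, then $R_\tau$ is nonincreasing in $\tau$ (Theorem 1).
- Every signed network satisfies $T_\tau\ge cT_0/n^2$. If opinions converge to zero, then also $T_\tau\le Cn^2(\tau+1)^3T_0$. With one further factor measuring self-confidence, the latter bound covers all networks in Theorem 1 of [4] (Theorem 2).
- For large $n$, the first bound is attained up to a constant for every $\tau\ge1$, and the second for $2\le\tau+1\le n/20$. Two levels of self-confidence and one mistrust edge suffice (Theorem 3).
- Any nonempty finite set of delays is, for a suitable family of growing networks, exactly the set of delays at which the relaxation time stays bounded (Theorem 4).
- For large $n$ and every $\tau\ge1$, some network without mistrust is accelerated by a factor of at least $cn^2/\log^2n$ (Theorem 5).

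Section II sets up the model, and Section III contains the main results. Section IV works out an explicit family, and Section V concludes. Table 1 collects the notation.

**Table 1: Notations**

| Symbols | Definitions |
|---|---|
| $c,\ C$ | positive absolute constants, which may change between occurrences |
| $O(\cdot)$ | bound with an absolute constant, unless stated otherwise |
| $\Vert A\Vert$ | largest absolute row sum of a matrix |
| $\Vert\xi\Vert$ | sum of the moduli of the entries of a row vector, so that $\Vert\xi A\Vert\le\Vert\xi\Vert\,\Vert A\Vert$ |
| $\rho(A)$ | spectral radius |
| $\mathrm i$ | imaginary unit |

## II. Preliminaries and model formulation

### A. Signed networks

A *signed network* on $n\ge2$ agents is a real matrix $W=[w_{jk}]$ with $w_{jj}\ge0$ and $\sum_k|w_{jk}|=1$ for every $j$. Agent $j$ gives weight $w_{jk}$ to agent $k$. Positive weights represent trust and negative weights represent mistrust. The *self-confidence* of agent $j$ is $d_j=w_{jj}$, and we write
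$$D=\operatorname{diag}(d_j),\qquad \tilde W=W-D.$$
A strongly connected component is *closed* (a CSCC) if its agents give no weight to outsiders.

Since $\|W^k\|\le1$, the Cesàro means of the powers of $W$ converge to a projection $\Pi$ with $\|\Pi\|\le1$ and $W\Pi=\Pi W=\Pi$. Define the *stationary self-confidence*
$$\alpha_*=\min\Big\{\sum_j|\eta_j|d_j:\ \eta\in\mathbb C^{1\times n},\ \eta W=\eta,\ \|\eta\|=1\Big\}.$$
We set $\alpha_*=1$ if $1$ is not an eigenvalue of $W$, which is the case whenever all opinions converge to zero.

Clearly $\alpha_*\ge\min_jd_j$. Moreover, $\alpha_*>0$ if every CSCC has a self-loop. Indeed, $(|\eta_j|)$ is a stationary distribution of $[|w_{jk}|]$, so it is positive on an entire CSCC.

### B. Opinion dynamics on signed networks

As in [4], the opinion vector evolves by
$$X(k+1)=DX(k)+\tilde WX(k-\tau), \tag{1}$$
where $\tau\ge0$ is an integer. Let $A_\tau$ be the matrix that advances $(X(k),\dots,X(k-\tau))$ by one step. Then $\|A_\tau\|=1$.

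We call $\tau+1$ the *lag*. For a lag $a$, put
$$M_a(s)=I-e^sD-e^{as}\tilde W.$$
The nonzero eigenvalues of $A_{a-1}$ are the numbers $e^{-s}$ with $\det M_a(s)=0$. All such zeros have $\operatorname{Re}s\ge0$. A zero is *nontrivial* if $s\notin2\pi\mathrm i\mathbb Z$.

**Definition 1.** The *convergence rate* $R_\tau$ is the least real part of a nontrivial zero of $\det M_{\tau+1}$, or $\infty$ if there is none. The *relaxation time* is $T_\tau=\max\{\tau+1,1/R_\tau\}$.

If $1$ is not an eigenvalue of $W$, then $R_\tau=-\log\rho(A_\tau)$, which is the definition in [4]. Otherwise, $R_\tau$ is the usual rate of approach to the limiting opinions. The floor $\tau+1$ is the time needed for one transmission.

We use the following classical result.

**Lemma 1** (Dmitriev and Dynkin [9]; see also [10]). *Every eigenvalue $z$ of a nonnegative $N\times N$ matrix $B$, $N\ge3$, satisfies*
$$\operatorname{Re}z+|\operatorname{Im}z|\tan(\pi/N)\le\rho(B).$$

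## III. Main results

We first treat equal self-confidence. We then prove bounds for all networks and construct networks that attain them.

### A. Convergence rate with equal self-confidence

In this case the system reduces to trinomials, whose stability regions are classical [11,12].

**Theorem 1.** *If $D=dI$ and $1$ is not an eigenvalue of $W$, then $R_\tau$ is nonincreasing in $\tau$.*

**Proof.** The eigenvalues of $A_t$ are the roots of $f(z)=z^t(z-d)-\mu$, where $\mu$ runs over the eigenvalues of $\tilde W$. Fix $t\ge1$. We show that $\rho(A_{t-1})\le\rho(A_t)$, and we may assume $\rho(A_t)<1$.

First, $\rho(A_t)\ge d$. Otherwise all roots lie in $|z|<d$, so $f'(d)/f(d)=-d^t/\mu$ has positive real part. Then every $\mu$ has negative real part, contradicting $\operatorname{tr}\tilde W=0$.

Take $r\in(\rho(A_t),1)$, so that $r>d$. For $\mu=0$, the roots lie in $|z|<r$ at every delay. Let $\mu\ne0$, and consider the curve $z^t(z-d)$ with $z=re^{\mathrm i\phi}$, $|\phi|\le\pi$. Its argument
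$$\psi_t(\phi)=t\phi+\arg(re^{\mathrm i\phi}-d)$$
is odd and strictly increasing, and its modulus is nondecreasing in $|\phi|$. It therefore crosses the ray through $\mu$ exactly $t+1$ times, always counterclockwise. By the argument principle, all roots of $f$ lie in $|z|<r$ if and only if the innermost crossing lies beyond $\mu$, that is,
$$|\mu|<r^t|re^{\mathrm i\phi_t}-d|,\qquad\text{where }\psi_t(\phi_t)=|\arg\mu|\in[0,\pi].$$
The same criterion applies at delay $t-1$. Since $\phi_{t-1}\ge\phi_t$ and $r<1$, it holds there too. Hence $\rho(A_{t-1})<r$. ∎

**Example 1** (Acceleration with unequal self-confidence). Let
$$W=\begin{bmatrix}0&3/5&0&0&2/5\\0&0&1/6&-2/3&-1/6\\1&0&0&0&0\\1/2&0&0&1/2&0\\0&0&0&1/2&1/2\end{bmatrix}.$$
With $\zeta=e^s$, we have
$$\det M_a(s)=(1-\zeta/2)^2-\tfrac1{40}\zeta^{3a}(\zeta^2-\zeta^a).$$
For $a=2$ the second term vanishes, so $R_1=\log2$. For $a=1$ the determinant changes sign between $\zeta=1$ and $\zeta=3/2$, so $R_0<\log(3/2)<R_1$.

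### B. Bounds on the convergence rate for arbitrary networks

We will turn a slow mode at one lag into an approximate mode at another. Two lemmas are needed. The first says that a slow mode cannot oscillate at an intermediate frequency.

**Lemma 2.** *If $s=R+\mathrm i\theta$ is a zero of $\det M_a$ with $\theta>0$, then $R/\theta+a\theta\ge\pi/(2n)$.*

**Proof.** Suppose not. Since $\arg s\ge\pi/2-R/\theta$, the angle $\varphi=\arg s-a\theta$ lies in $(\pi/2-\pi/(2n),\pi/2)$. Direct calculation gives $e^{-as}M_a(s)=I-W-\operatorname{diag}(\gamma_j)$, where
$$\gamma_j=(1-d_j)\int_0^ase^{-ts}\,dt+d_j\int_{a-1}^ase^{-ts}\,dt.$$
Each integrand has argument in $[\varphi,\pi/2]$. Hence $\gamma_j=t_je^{\mathrm i\varphi}-r_j$ with $t_j>0$ and $r_j\ge0$. It follows that $e^{\mathrm i\varphi}$ is an eigenvalue of the real matrix
$$K=\operatorname{diag}(t_j)^{-1}\big(I-W+\operatorname{diag}(r_j)\big).$$

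We have $K_{jj}\ge\sum_{k\ne j}|K_{jk}|$, so $\|I-\varepsilon K\|\le1$ for small $\varepsilon>0$. Split $I-\varepsilon K=B_+-B_-$ into entrywise positive and negative parts. The standard lifting [13]
$$\begin{bmatrix}B_+&B_-\\B_-&B_+\end{bmatrix}$$
is nonnegative, has spectral radius at most $1$, and has the eigenvalue $1-\varepsilon e^{\mathrm i\varphi}$. Lemma 1 gives $\sin\varphi\tan(\pi/(2n))\le\cos\varphi$, contradicting the range of $\varphi$. ∎

The second lemma is a delayed counterpart of the resolvent estimates of Davies and Simon [14] and Szehr [15]. Its bound involves the number of agents $n$, rather than the dimension $n(\tau+1)$ of $A_\tau$. For a lag $b$, put $H_b=D+b(I-D)$. Its diagonal entries lie in $[1,b]$.

**Lemma 3.** *If $T_{b-1}<\infty$, then $E(s)=M_b(s)^{-1}(I-\Pi)$ extends analytically to the imaginary axis, and $\|E(\mathrm i\theta)\|\le CnT_{b-1}$ for all real $\theta$.*

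**Proof.** Put $r=1/T_{b-1}\le1/b$ and $F=H_b^{-1}M_b$.

**Step 1: Left of the axis.** If $\operatorname{Re}s=-t$ with $0<t\le1/b$, then row $j$ of $F(s)$ is diagonally dominant with margin at least
$$\frac{d_j(1-e^{-t})+(1-d_j)(1-e^{-bt})}{d_j+b(1-d_j)}\ge\frac t2.$$
Thus $\|F(s)^{-1}\|\le2/t$ and $\|E(s)\|\le4/t$.

In particular, $M_b^{-1}$ has at most a simple pole at $0$. Its residue $\Gamma$ satisfies $\Gamma(I-W)=0$, and hence $\Gamma(I-\Pi)=0$. So $E$ is analytic and $2\pi\mathrm i$-periodic on $\operatorname{Re}s<r$.

**Step 2: Right of the axis.** Fix a real $\theta$. Put $s_\pm=\mathrm i\theta\pm r/2$ and $Y(s)=F(s_-)^{-1}F(s)$. On the disk $|s-\mathrm i\theta|\le r$ we have $\|F'\|\le e$, so
$$\|Y(s)\|\le1+\frac4r\cdot e\cdot\frac{3r}2<18.$$

The open disk contains at most one distinct zero of $\det Y$, and such a zero lies in $2\pi\mathrm i\mathbb Z$. Let $\beta$ be the Blaschke product of the disk for this zero, with multiplicity, or $\beta=1$ if there is none. By symmetry, $|\beta(s_+)|=|\beta(s_-)|\le1$.

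The function $v=\log(18^n|\beta|/|\det Y|)$ is harmonic and nonnegative in the disk. Harnack's inequality gives $v(s_+)\le9v(s_-)$. Since $\det Y(s_-)=1$, this yields $|\det Y(s_+)|\ge18^{-8n}$. By the Cayley–Hamilton theorem, $\|Y^{-1}\|\le2^n\|Y\|^{n-1}/|\det Y|$. Consequently,
$$\|E(s)\|\le C_0^n/r\quad\text{on }\operatorname{Re}s=r/2,\qquad C_0=2\cdot18^9. \tag{2}$$

**Step 3: Interpolation.** The three-lines theorem between $\operatorname{Re}s=-r/(2n)$ and $\operatorname{Re}s=r/2$ gives
$$\|E(\mathrm i\theta)\|\le(8n/r)^{n/(n+1)}(C_0^n/r)^{1/(n+1)}\le8C_0n/r.\qquad∎$$

**Theorem 2.** *For every signed network on $n$ agents and every delay $\tau$:*

*(1) $T_0\le Cn^2T_\tau$.*

*(2) If $\alpha_*>0$, then $T_\tau\le Cn^2(\tau+1)^3T_0/\alpha_*$. In particular, $T_\tau\le Cn^2(\tau+1)^3T_0$ if $1$ is not an eigenvalue of $W$.*

**Proof.** Take $(a,b)=(1,\tau+1)$ for part (1) and $(a,b)=(\tau+1,1)$ for part (2). Write $R=R_{a-1}$ and $T=T_{b-1}$. The claims are trivial if $T=\infty$ or $aR>1$. Assume neither holds, so that $T_{a-1}=1/R$.

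Choose a nontrivial zero $s=R+\mathrm i\theta$ of $\det M_a$ with $0\le\theta\le\pi$, and a row vector $\xi$ with $\xi M_a(s)=0$ and $\|\xi\|=1$. Set
$$\alpha=\sum_j|\xi_j|d_j,\qquad\eta=\xi\Pi,\qquad\delta=\|\xi-\eta\|.$$

**Step 1: Self-confidence damps oscillation.** Take moduli in $\xi_j(1-e^sd_j)=e^{as}(\xi\tilde W)_j$ and sum over $j$. The triangle inequality gives $|1-\alpha e^s|\le e^{aR}(1-\alpha)$. Hence $|1-\alpha e^{\mathrm i\theta}|\le1-\alpha+2aR$. Squaring gives $\alpha\sin^2(\theta/2)\le2aR$, so
$$\alpha\theta^2\le2\pi^2aR. \tag{3}$$

**Step 2: Change of lag.** For every real $\theta'$ we have $\xi-\eta=\xi M_b(\mathrm i\theta')E(\mathrm i\theta')$. Since $\xi M_a(s)=0$, Lemma 3 gives
$$\delta\le CnT\big(\alpha|e^s-e^{\mathrm i\theta'}|+|e^{as}-e^{\mathrm ib\theta'}|\big). \tag{4}$$

*Case 1: $\theta\le2nR$.* Here $|s|\le3nR$. Taking $\theta'=0$ gives
$$\delta\le Cn^2aRT. \tag{5}$$

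*Case 2: $\theta>2nR$.* Lemma 2 gives $a\theta>1/n$. Take $\theta'=a\theta/b$. The bracket in (4) is at most $4aR+\alpha a\theta$, and (3) gives $\alpha a\theta\le2\pi^2na^3R$. Thus
$$\delta\le Cn^2a^3RT,\qquad\alpha\le2\pi^2n^2a^3R. \tag{6}$$

**Step 3: Part (1).** Here $a=1$, so $\xi W=e^{-s}\xi$ with $e^{-s}\ne1$. Therefore $\eta=0$ and $\delta=1$. Both cases give $1\le Cn^2RT$.

**Step 4: Part (2).** We must show that $\alpha_*\le Cn^2a^3RT$. Since $\eta W=\eta$, we have
$$\alpha\ge\alpha_*\|\eta\|-\delta\ge\alpha_*-2\delta.$$
In Case 2, the claim follows from (6).

In Case 1 we may assume $a|s|\le1$, since otherwise $1\le3naR$. Then
$$0=\xi M_a(s)\Pi=\xi\big[(1-e^s)D+(1-e^{as})(I-D)\big]\Pi.$$
Dividing by $s\ne0$ gives $\|\xi H_a\Pi\|\le a^2|s|$, and so $\|\eta H_a\Pi\|\le a^2|s|+a\delta$.

Choose a column vector $v$ with entries of modulus $1$ such that $\eta v=\|\eta\|$. The entries of $\Pi v$ have modulus at most $1$, and $\eta\Pi v=\|\eta\|$. This forces $\eta_j(\Pi v)_j=|\eta_j|$ for all $j$. Hence
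$$\|\eta H_a\Pi\|\ge\eta H_a\Pi v\ge\|\eta\|\ge1-\delta.$$
With (5), we obtain $1\le a^2|s|+2a\delta\le Cn^2a^2RT$. Since $\alpha_*\le1$, the claim follows. ∎

**Remark 1.** Part (2) is a quantitative form of Theorem 1 of [4]. Its factor $1/\alpha_*$ cannot be dropped. Let three agents each give weight $\varepsilon$ to themselves and $(1-\varepsilon)/2$ to each of the others. Then $\alpha_*=\varepsilon$ and $T_0$ stays bounded as $\varepsilon\to0$, while $A_1$ has the eigenvalue $-(1-\varepsilon)$.

### C. Networks attaining the bounds

Fix an integer $h\ge1$ and put $d=h/(h+1)$. We use *confident* agents, with self-confidence $d$, and *relay* agents, with self-confidence $0$. At lag $a$, put
$$y=e^{as},\qquad\chi=1+h(1-e^s),\qquad u=\frac{(1-d)y}{1-de^s}=\frac y\chi.$$
Thus $y$ and $u$ are the transfer functions of a relay agent and a confident agent. We need two elementary estimates:
$$de^s\ne1\ \text{ and }\ |u|,|y|\le1.01\qquad\text{if }a\le h,\ \operatorname{Re}s\le\tfrac1{250h}, \tag{7}$$
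$$u=\exp\big((a+h)s+O(h^2|s|^2)\big)\qquad\text{if }h|s|\le\tfrac14. \tag{8}$$
The first follows from $|\chi|\ge2-e^{1/250}$, and the second from Taylor's theorem.

Call a real polynomial $\Phi(u,y)=\sum c_{pq}u^py^q$ *admissible* if $\sum|c_{pq}|=1$ and all its monomials have $q\ge1$ and $p+q\ge2$. Let $n_u$ and $n_y$ be its degrees in $u$ and $y$, and put $\sigma_q=\sum_{q'\ge q}\sum_p|c_{pq'}|$.

The *filter* of $\Phi$, attached to an agent $l_0$, consists of the following agents:

- Confident agents $l_1,\dots,l_{n_u}$. Agent $l_p$ gives weight $1-d$ to $l_{p-1}$.
- Relay agents $f_1,\dots,f_{n_y}$. Agent $f_q$ gives weight $c_{pq}/\sigma_q$ to $l_p$ for $0\le p\le n_u$. If $q<n_y$, it also gives weight $\sigma_{q+1}/\sigma_q$ to $f_{q+1}$.

Let $W_\Phi$ be the network obtained by identifying $l_0$ with $f_1$.

**Lemma 4.** *The network $W_\Phi$ is strongly connected, has $n_u+n_y$ agents, and has one negative edge for each negative coefficient of $\Phi$. At every lag $a$,*
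$$\det M_a(s)=(1-de^s)^{n_u}\big(1-\Phi(u,y)\big).$$

**Proof.** The statements about the graph follow from the construction. In the equation $M_a(s)v=0$, the rows of the filter read
$$v_{l_p}=uv_{l_{p-1}},\qquad\sigma_qv_{f_q}=y\Big(\sum_pc_{pq}v_{l_p}+\sigma_{q+1}v_{f_{q+1}}\Big).$$
They give $v_{l_p}=u^pv_{l_0}$ and $v_{f_1}=\Phi v_{l_0}$. After $f_1=l_0$ is deleted, the remaining matrix is triangular in a suitable order, with determinant $(1-de^s)^{n_u}$. Its Schur complement is $1-\Phi$. ∎

The key step is to build two filters that are almost identical at a chosen lag $b$ but differ by a long time shift at other lags. Let $1\le b\le h$ and $N,j\ge1$ be integers. Let $Z$ be the negative binomial random variable with
$$\mathbb E\,t^Z=\Big(\frac d{1-(1-d)t}\Big)^{bj},\qquad|t|<h+1.$$
Put $Z'=\min\{Z,N\}$ and define
$$\Psi^b_{N,j}(u,y)=\mathbb E\big[u^{N-Z'}y^{j+Z'}\big].$$
This polynomial is homogeneous of degree $N+j$, and its coefficients are nonnegative with sum $1$.

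**Lemma 5.** *At every lag $a$, if $\operatorname{Re}s\ge-1/(2b)$ and $\chi\ne0$, then*
$$\big|\Psi^b_{N,j}(u,y)-e^{(a-b)js}u^N\big|\le2^{j+1}(2/3)^N|y|^{N+j}.$$

**Proof.** After division by $y^{N+j}$, the difference is
$$\Delta=\mathbb E\,\chi^{Z'-N}-e^{-bjs}\chi^{-N}.$$
Bernoulli's inequality gives $\mathbb E(3/2)^Z=(1-1/(2h))^{-bj}\le2^j$.

If $|\chi|>3/2$, each of the two terms of $\Delta$ has modulus at most $2^j(2/3)^N$.

If $|\chi|\le3/2$, the identity $1-(1-d)\chi=de^s$ gives $\mathbb E\,\chi^Z=e^{-bjs}$. Hence
$$|\Delta|=\big|\mathbb E\big[(1-\chi^{Z-N})\mathbf 1_{Z>N}\big]\big|\le2\,\mathbb E(3/2)^{Z-N}\le2^{j+1}(2/3)^N.\qquad∎$$

**Theorem 3.** *There is an absolute constant $n_0$ such that the following holds for all $n\ge n_0$ and $\tau\ge1$.*

*(1) Some signed network with at most $n$ agents satisfies*
$$T_\tau\le250(\tau+1),\qquad T_0\ge cn^2(\tau+1).$$

*(2) If $\tau+1\le n/20$, some signed network with at most $n$ agents satisfies*
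$$T_0\le250,\qquad T_\tau\ge cn^2(\tau+1)^3.$$

*Both networks are strongly connected, have exactly one negative edge and two levels of self-confidence, and converge to zero at every delay.*

**Proof.** Let $m=\lfloor n/20\rfloor$. Take $(a,b)=(1,\tau+1)$ in part (1) and $(a,b)=(\tau+1,1)$ in part (2). Set $h=b$. The network will be fast at lag $b$ and slow at lag $a$.

**Step 1: Construction.** We choose integers $p\ge4m$ and $q\ge1$ with $p+q\le15m$ such that
$$p(a+b)+qa=15m\tau+\Delta_0, \tag{9}$$
where $|\Delta_0|\le3\tau$ in part (1) and $\Delta_0=0$ in part (2).

In part (1), take $p=\lfloor15m\tau/(\tau+2)\rfloor$ and $q=1$. In part (2), we have $2\le a\le m$, so some $p\in[4m,5m)$ satisfies $p\equiv-15m\pmod a$. Then
$$q=\frac{15m(a-1)-p(a+1)}a$$
is a positive integer, and $p+q\le15m$.

Define
$$\Phi=\tfrac12u^{p-4m}y^q\big(\Psi^b_{4m,m}-u^{4m}\big).$$
The two terms have different total degrees. Thus $\Phi$ is admissible and has exactly one negative coefficient. The network $W_\Phi$ has $p+q+5m\le n$ agents. Since $\Phi(1,1)=0$, it does not have the eigenvalue $1$.

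**Step 2: Lag $b$.** For $0\le\operatorname{Re}s\le1/(250b)$, Lemma 5 and (7) give
$$|\Phi|\le|u|^{p-4m}|y|^{q+5m}\Big(\frac{32}{81}\Big)^m\le\Big(1.01^{16}\cdot\frac{32}{81}\Big)^m<2^{-m}.$$
By Lemma 4, $T_{b-1}\le250b$. Theorem 2 then shows that every relaxation time is finite, so the network converges to zero at every delay.

**Step 3: Lag $a$.** Put $\varepsilon=b^2/(m\tau^2)$. In part (1), $1/m\le\varepsilon\le4/m$. In part (2), $m^{-3}\le\varepsilon\le1/m$.

Let $s=\omega/(m\tau)$ with $|\omega-\mathrm i\pi|\le1$. Then $(a+b)|s|=O(1/m)$, so $|u|$ and $|y|$ are $1+O(1/m)$. By (8) and (9),
$$u^py^q=\exp\big(15\omega+O(\varepsilon)\big).$$
Also $e^{(a-b)ms}=e^{\pm\omega}$, with the sign of $a-b$. The error from Lemma 5 is $O((32/81)^m)=O(\varepsilon)$. Therefore
$$\Phi=g(\omega)+O(\varepsilon),\qquad g(\omega)=\tfrac12e^{15\omega}(e^{\pm\omega}-1).$$

We have $g(\mathrm i\pi)=1$ and $g'(\mathrm i\pi)=15\pm\frac12$. For large $m$, Rouché's theorem gives a solution of $\Phi=1$ with $|\omega-\mathrm i\pi|\le C\varepsilon$. It corresponds to a nontrivial zero of $\det M_a$. Hence
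$$R_{a-1}\le\frac{C\varepsilon}{m\tau}=\frac{Cb^2}{m^2\tau^3}.$$
Substituting $b=\tau+1$ and $b=1$ proves the two parts. ∎

**Remark 2.** Relay agents that simply copy $f_1$ contribute only zero eigenvalues, so the networks can be padded to exactly $n$ agents. Theorems 2 and 3 therefore show that, among convergent signed networks on $n\ge n_0$ agents,
$$\sup_W\ T_0/T_\tau=\Theta(n^2)\qquad\text{uniformly in }\tau\ge1.$$

**Remark 3.** The acceleration is also visible in finite time. In Theorem 3(1) we have $\Pi=0$. Apply Cauchy's estimate and (2) to the generating function of system (1). For initial histories in $[-1,1]^n$, this gives
$$\max_j|X_j(k)|\le2(\tau+1)C_0^nT_\tau e^{-k/(2T_\tau)}.$$
For fixed $\tau$, all opinions therefore stay below $1/2$ in modulus after $O(n)$ steps. Without the delay, $\|W^k\|\ge e^{-kR_0}$, so this takes at least $cn^2$ steps in the worst case.

The next theorem shows that the set of favorable delays need not be an interval.

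**Theorem 4.** *Let $S$ be a nonempty finite set of nonnegative integers. There are strongly connected signed networks with $n=9m|S|+1$ agents, $m\ge1$, such that, as $m\to\infty$, $T_\tau$ stays bounded for every $\tau\in S$, while $\liminf T_\tau/n>0$ for every fixed $\tau\notin S$.*

**Proof.** Take $h=1+\max S$ and
$$\Phi=y\prod_{t\in S}\tfrac12\big(\Psi^{t+1}_{4m,m}-u^{4m}\big).$$
In the expansion, the total degree of a term determines its sign. Nothing cancels, so $\Phi$ is admissible. The network $W_\Phi$ has the stated size.

Let $\tau\in S$. There is $c_S>0$, independent of $m$, such that $\chi\ne0$ and $|u|,|y|\le1.01^{1/|S|}$ for $0\le\operatorname{Re}s\le c_S$. Apply Lemma 5 to the factor $t=\tau$, and bound every other factor by $\max\{1,|u|,|y|\}^{5m}$. This gives $|\Phi|\le1.01^{5m+1}(32/81)^m<1$. Hence $R_\tau\ge c_S$.

Let $\tau\notin S$ and $s=\omega/m$. By (8) and Lemma 5, $\Phi$ converges locally uniformly to
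$$g(\omega)=\prod_{t\in S}\tfrac12e^{4(\tau+1+h)\omega}\big(e^{(\tau-t)\omega}-1\big).$$
This is a nonconstant polynomial in $e^\omega$ with no constant term. So $g(\omega_0)=1$ for some $\omega_0$, and $\omega_0\ne0$ because $g(0)=0$. Hurwitz's theorem gives a nontrivial zero $s=(\omega_0+o(1))/m$. Thus $mR_\tau$ stays bounded as $m\to\infty$. ∎

### D. Acceleration with trust interactions only

Without negative weights, two filters cannot cancel. We use instead the waiting time for a pattern in coin tossing [16], which has a long mean but a renewal process with no slow mode. That nonreversible chains can have a large spectral gap despite poor expansion is known from Mehta and Schulman [17]. Here Lemma 5 lets us make such a process almost periodic when the delay is removed.

**Theorem 5.** *There is an absolute constant $n_0$ such that, for all $n\ge n_0$ and $\tau\ge1$, some strongly connected network with nonnegative weights, at most $n$ agents and at least one self-loop satisfies*
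$$T_\tau\le C(\tau+1),\qquad T_0\ge c(\tau+1)\,n^2/\log^2n.$$

**Proof.** Put $h=b=\tau+1$. Let $m$ be large, and set
$$\ell=4m+1,\qquad\lambda=1-1/\ell,\qquad\kappa=(1-\lambda)\lambda^{\ell-1}.$$

**Step 1: The waiting time.** A coin shows $1$ with probability $1-\lambda$ and $0$ otherwise. Let $\Theta$ be the first time that the pattern $10^{\ell-1}$ is completed, and put $P_k=\Pr(\Theta=k)$ for $k\ge\ell$.

The length of the matched prefix is a Markov chain on $\{0,\dots,\ell-1\}$, absorbed from state $\ell-1$ with probability $\lambda$. The nonzero entries of its substochastic transition matrix $B$ are
$$B_{00}=\lambda,\qquad B_{j1}=1-\lambda\ \ (0\le j<\ell),\qquad B_{j,j+1}=\lambda\ \ (1\le j\le\ell-2).$$
Every cycle other than the loop at $0$ passes through state $1$. Thus
$$Q(u):=\det(I-uB)=(1-\lambda u)\Big(1-(1-\lambda)\sum_{j=1}^{\ell-1}\lambda^{j-1}u^j\Big)=1-u+\kappa u^\ell.$$
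Cramer's rule gives $\sum_kP_ku^k=\kappa u^\ell/Q(u)$.

In a block of $2\ell$ tosses, the events that the pattern starts at positions $1,\dots,\ell$ are disjoint. Their total probability is $\ell\kappa\ge1/e$. Hence
$$\Pr(\Theta>k)\le2e^{-k/(5\ell)}. \tag{10}$$

**Step 2: Construction.** For $k\ge\ell$, define integers $j_k$ and $\nu_k$ by
$$\lfloor k(\tau+2)/\tau\rfloor=\nu_km+j_k,\qquad1\le j_k\le m.$$
Then $3\le\nu_k\le3k/m$. Put $L=\lceil10\ell\log\ell\rceil$ and $\bar P=\Pr(\Theta\le L)$. The network has three parts.

- A confident agent $l_0$, with the filter of $\bar P^{-1}\sum_{k=\ell}^LP_k\Psi^b_{k-1,j_k}$ attached to it. Here $l_0$ and $f_1$ remain distinct.
- Confident agents $(j,t)$, for $0\le j<\ell$ and $t\in\{1,2,3\}$. Agent $(j,t)$ gives weight $(1-d)B_{jj'}/2$ to $(j',t')$ for each $j'$ and each $t'\ne t$. Agent $(\ell-1,t)$ also gives weight $(1-d)\lambda$ to $l_{L-1}$. The three copies turn the diagonal entries of $B$ into delayed edges.
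- Feedback edges. Agent $l_0$ gives weight $(1-d)\bar P$ to $f_1$ and weight $(1-d)(B^L)_{0j}/3$ to each $(j,t)$.

This network is nonnegative, stochastic and strongly connected, with $O(m\log m)$ agents. We may therefore take $m=\lfloor cn/\log n\rfloor$.

The matrix that averages over the other two copies has eigenvalues $1,-\frac12,-\frac12$. So the block of $M_a(s)$ belonging to the agents $(j,t)$ has determinant $(1-de^s)^{3\ell}Q(u)Q(-u/2)^2$. Taking the Schur complement at $l_0$, and using the Markov property at time $L$, we obtain
$$\det M_a(s)=(1-de^s)^{L+3\ell}Q(-u/2)^2\,Q(u)(1-G), \tag{11}$$
$$G=\sum_{k\le L}P_k\,u\Psi^b_{k-1,j_k}+\sum_{k>L}P_ku^k. \tag{12}$$
Where the last series diverges, it is understood as a rational function of $u$. By Step 1,
$$Q(u)(1-G)=1-u-\mathcal E,\qquad\mathcal E=Q(u)\sum_{k\le L}P_k\,u\big(\Psi^b_{k-1,j_k}-u^{k-1}\big). \tag{13}$$

**Step 3: Lag $b$.** Let $|\operatorname{Re}s|\le1/(250b)$. By (7) and $\|B\|\le1$, neither $1-de^s$ nor $Q(-u/2)$ vanishes. Since $k-1\ge4m$ and $j_k\le m$, Lemma 5 gives
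$$|\mathcal E|\le C\big(1.01^9\cdot32/81\big)^m\le C2^{-m}.$$
Moreover, $\mathcal E=0$ at $s=0$.

By (8), there is an absolute $c_1\in(0,1/250]$ such that $|1-u|\ge b|s|$ for $|s|\le c_1/b$. On this disk, the Schwarz lemma gives $|\mathcal E|\le C2^{-m}b|s|$. For large $m$, the only zero of $1-u-\mathcal E$ in the disk is therefore $s=0$.

Now let $|s|>c_1/b$ and $0\le\operatorname{Re}s\le c_2/b$, where $c_2\le c_1/2$, and suppose that $\theta=\operatorname{Im}s$ lies in $[-\pi,\pi]$. Then $|\theta|\ge c_1/(2b)$, and
$$|\chi|\ge\sqrt{1+4b(b+1)\sin^2(\theta/2)}-2c_2\ge\sqrt{1+c_1^2/\pi^2}-2c_2.$$
Since $|y|\le e^{c_2}$, a sufficiently small absolute $c_2$ gives $|u|\le1-c$. So $1-u-\mathcal E$ has no zero here for large $m$. By (11) and (13), $R_\tau\ge c_2/b$.

**Step 4: Lag $1$.** Let $s=\omega/(m\tau)$ with $|\omega-2\pi\mathrm i|\le1/200$. For large $m$, (8) and $\nu_k\le3k/m$ show that both $|u|^k$ and $|e^{\nu_k\omega}|$ are at most $e^{k/(10\ell)}$. By (10), the series in (12) converges, and
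$$\sum_{k>L}P_ke^{k/(10\ell)}=O(1/m),\qquad\sum_kP_k\frac kme^{k/(10\ell)}=O(1).$$
For $k\le L$, Lemma 5, (8) and the choice of $j_k$ give
$$u\Psi^b_{k-1,j_k}=e^{-\tau j_ks}u^k+O(2^{-m})=e^{\nu_k\omega}\big(1+O(k/m^2)\big)+O(2^{-m}).$$
Summing over $k$, we find
$$G=g(\omega)+O(1/m),\qquad g(\omega)=\sum_kP_ke^{\nu_k\omega}.$$

We have $g(2\pi\mathrm i)=1$ and $g'(2\pi\mathrm i)\ge3$. Also $|g|\le C$ on the disk, so $|g''|\le C$ on the concentric disk of half the radius. Rouché's theorem gives a solution of $G=1$ with $|\omega-2\pi\mathrm i|\le C/m$. It corresponds to a nontrivial zero of (11). Hence $R_0\le C/(m^2\tau)$, which completes the proof. ∎

## IV. Numerical examples

At delay $1$, the cancellation behind Theorem 3 can be made exact, and the rates can be estimated by hand.

**Example 2** (An explicit family with quadratic acceleration). Take $d=1/2$, an odd integer $m$, and
$$U=\frac{4u^2+y^2}5,\qquad V=\frac{4uy+u^2y}5,\qquad\Phi=\frac y2(U^m-V^m).$$
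The only monomial of $V^m$ of total degree $2m$ is $u^my^m$, and it does not occur in $U^m$ because $m$ is odd. So $\Phi$ is admissible, and $W_\Phi$ has $4m+1$ agents. The case $m=1$ is Example 1.

(I) With delay $1$, we have $y=e^{2s}$ and $2u-y=ue^s$. Squaring gives $U=V$, so $\Phi$ vanishes identically. The only eigenvalues of $A_1$ are $0$ and $1/2$. Hence $R_1=\log2$ for every odd $m$.

(II) Without delay,
$$\log U=\tfrac{18}5s+\tfrac{48}{25}s^2+O(s^3),\qquad\log V=\tfrac{17}5s+\tfrac{38}{25}s^2+O(s^3).$$
For $s=(5\pi\mathrm i+\omega)/m$ with $\omega=O(1/m)$, these expansions give
$$\Phi=1+\tfrac72\omega+\frac{5\pi\mathrm i-43\pi^2}m+O(m^{-2}).$$
By Rouché's theorem,
$$R_0\le\frac{86\pi^2}{7m^2}+O(m^{-3}).$$
Thus one step of delay raises the rate from $O(n^{-2})$ to $\log2$, with no change in the weights.

## V. Conclusions

For networks converging to zero, the deceleration found in [4] extends to equal self-confidence but fails with two levels. The largest factor by which a common delay can shorten the relaxation time is of order $n^2$, uniformly in the delay. For networks converging to zero, large $n$ and $2\le\tau+1\le n/20$, the largest factor by which it can lengthen that time is of order $n^2(\tau+1)^3$. The extremal networks are directed and tuned to the delay, so they describe the limits of the model rather than its typical behavior.

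Two gaps remain. For trust-only networks, the optimal acceleration lies between orders $n^2/\log^2n$ and $n^2$. For delays much larger than $n$, we do not know whether the factor $n^2$ in the deceleration bound is necessary.

## References

[1] M. H. DeGroot, Reaching a consensus, J. Am. Stat. Assoc. **69**, 118 (1974).

[2] C. Altafini, Consensus problems on networks with antagonistic interactions, IEEE Trans. Autom. Control **58**, 935 (2013).

[3] J. Liu, X. Chen, T. Başar, and M. A. Belabbas, Exponential convergence of the discrete-time Altafini model, arXiv:1512.07150.

[4] L. Yao and A. Li, Convergence of time-delayed opinion dynamics with complex interaction types, arXiv:2501.12219.

[5] D. Angeli and P.-A. Bliman, Convergence speed of unsteady distributed consensus: decay estimate along the settling spanning-trees, arXiv:math/0610854.

[6] K. I. Tsianos and M. G. Rabbat, The impact of communication delays on distributed consensus algorithms, arXiv:1207.5839.

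[7] H. Moradian and S. S. Kia, On the positive effect of delay on the rate of convergence of a class of linear time-delayed systems, IEEE Trans. Autom. Control **65**, 4832 (2020).

[8] A.-S. Esteki, H. Moradian, and S. S. Kia, The fastest linearly converging discrete-time average consensus using buffered information, arXiv:2206.09916.

[9] N. Dmitriev and E. Dynkin, On characteristic roots of stochastic matrices, Izv. Akad. Nauk SSSR Ser. Mat. **10**, 167 (1946).

[10] R. B. Kellogg and A. B. Stephens, Complex eigenvalues of a non-negative matrix with a specified graph, Linear Algebra Appl. **20**, 179 (1978).

[11] S. A. Kuruklis, The asymptotic stability of $x_{n+1}-ax_n+bx_{n-k}=0$, J. Math. Anal. Appl. **188**, 719 (1994).

[12] I. Levitskaya, A note on the stability oval for $x_{n+1}=x_n+Ax_{n-k}$, J. Difference Equ. Appl. **11**, 701 (2005).

[13] J. M. Hendrickx, A lifting approach to models of opinion dynamics with antagonisms, in *Proc. 53rd IEEE Conference on Decision and Control* (2014).

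[14] E. B. Davies and B. Simon, Eigenvalue estimates for non-normal matrices and the zeros of random orthogonal polynomials on the unit circle, J. Approx. Theory **141**, 189 (2006).

[15] O. Szehr, Eigenvalue estimates for the resolvent of a non-normal matrix, arXiv:1305.7208.

[16] L. J. Guibas and A. M. Odlyzko, String overlaps, pattern matching, and nontransitive games, J. Combin. Theory Ser. A **30**, 183 (1981).

[17] J. C. Mehta and L. J. Schulman, Edge expansion and spectral gap of nonnegative matrices, in *Proc. ACM–SIAM Symposium on Discrete Algorithms* (2020).
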